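\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Zc}{\mathcal{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\title{Tight Semialgebraic Convex Relaxations of a Fixed Neural Feedback System Can Require Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid zonotopes represent the time-$T$ reachable set of a ReLU feedback system exactly with $O(T)$ generators. This paper shows that the convex hull of that set can be exponentially harder to describe. We give one contracting system, with $145$ states and a single neuron, for which every over-approximation within $2^{-6T}$ of the convex hull has size $2^{\Omega(T)}$. The bound is unconditional. It applies to projections of arbitrary convex sets defined by polynomial inequalities, and to unions of such projections, with size measured by the number of variables and the total degree. It therefore covers linear, second-order cone, semidefinite and hyperbolic relaxations, with or without partitioning. For the same system, approximating the hull of the infinite-horizon reachable set within $\varepsilon$ takes size $\varepsilon^{-\Theta(1)}$. For general hybrid zonotopes with $n_b$ binary and $O(n_b^2)$ continuous generators, the worst-case size of the tightest convex relaxation in this model is $2^{\Theta(n_b)}$.
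\end{abstract}

\section{Introduction}

A safety proof for a plant under neural network control usually rests on a set that contains all reachable states. Convex sets are attractive for this purpose, and methods based on linear programming (LP) \cite{everett} and semidefinite programming (SDP) \cite{hu} compute them. These methods are conservative. It is natural to ask whether more auxiliary variables, or a richer class of convex constraints, could remove the conservatism at moderate cost.

Hybrid zonotopes \cite{bird} avoid conservatism by using binary variables. Zhang and Xu \cite{zx} applied them to compute exact reachable sets of neural feedback systems, and later constructions have size linear in the number of neurons and in the horizon \cite{ortiz,zzx}. Zhang and Xu also aimed for a representation whose continuous relaxation is the convex hull, and they posed the problem of finding the tightest convex relaxation of a general hybrid zonotope. Glunt et al.\ \cite{glunt} showed that the union formula used in \cite{zx} need not preserve this property. They recovered the hull by reformulation-linearization, and \cite{lap} does so by lift-and-project. Such constructions are exponential in the number of binary variables.

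Existing lower bounds do not show that this cost is necessary for a fixed system. The barriers in \cite{salman,multi} concern particular families of neuron relaxations. Hardness results for iterated narrow networks \cite{bcw} exclude efficient algorithms only under complexity assumptions. Unconditional bounds are known for LP \cite{fmptw} and SDP \cite{lrs} formulations of combinatorial problems, and the SDP bounds were recently improved to exponential or nearly exponential ones \cite{bi,kl}. In those results the dimension grows and the type of constraint is prescribed. In fixed dimension, counting shows that some polygons are hard \cite{frt,bdp}, but it does not apply to the sets generated by one given system. Bounds obtained from algebraic degree by quantifier elimination are at most logarithmic in the number of facets \cite{gpt}.

This paper proves lower bounds for all convex formulations with polynomial constraints. There are three contributions. (i) We show that the quadratic moments of an integer grid have no accurate convex formulation of small dimension and small degree (Theorem~\ref{thm:grid}). In particular, the tightest convex relaxation of a hybrid zonotope with $n_b$ binary generators can require size $2^{\Omega(n_b)}$ (Corollary~\ref{cor:general}). (ii) We construct a contracting system with $145$ states and one neuron whose reachable set requires size $2^{\Omega(T)}$ at accuracy $2^{-6T}$ (Theorem~\ref{thm:reach}). Over an infinite horizon, accuracy $\varepsilon$ requires size $\varepsilon^{-\Omega(1)}$ (Theorem~\ref{thm:tube}). (iii) For this system we derive limits on safety verification by over-approximation and on the complexity reduction of hybrid zonotopes. To our knowledge, (i) is the first exponential bound for general convex semialgebraic formulations, and the literature has no bound like (ii) for SDP.

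The proof shows that averages of lifted points over thin slabs are close to a polynomial function of the slab parameters. A convex set of low degree then cannot distinguish typical slabs, which contain many grid points, from integral slabs that contain none. Several ingredients are borrowed. The inequalities we test are the split inequalities \cite{bl}, whose knapsack case underlies \cite{grig,lrs}. We normalize the lift in the spirit of \cite{bdp}, and we separate high and low frequencies as in incidence geometry \cite{gsw}. The rounding step is a simple form of Davenport's principle \cite{dav}, and counting sign changes is a classical tool in algebraic complexity \cite{benor}. The system computes squares by Yarotsky's folding construction \cite{yar}.

\section{Preliminaries \& Problem Statement}

We write $\Bc=[-1,1]^n$ and denote the symmetric $d\times d$ matrices by $\mathbb{S}^d$. Distances and Lipschitz constants refer to the entrywise $\infty$-norm, and $\|\cdot\|_2$ is the Euclidean norm.

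\subsection{Hybrid Zonotopes}

\begin{definition}[\cite{bird,glunt}]
A \emph{hybrid zonotope} with $n_g$ continuous and $n_b$ binary generators is a set
\begin{multline*}
\Zc_h=\{c+G^c\xi^c+G^b\xi^b \mid A^c\xi^c+A^b\xi^b=b,\\
\xi^c\in[-1,1]^{n_g},\ \xi^b\in\{-1,1\}^{n_b}\}.
\end{multline*}
It is a \emph{constrained zonotope} if $n_b=0$. Its \emph{relaxation} is obtained by allowing $\xi^b\in[-1,1]^{n_b}$. The representation is \emph{sharp} if the relaxation equals $\conv(\Zc_h)$.
\end{definition}

We use three standard facts. First, a system of linear constraints in bounded continuous variables and binary variables defines a hybrid zonotope, with one generator per variable and one per inequality. Second, the product of a binary variable and a bounded variable is encoded exactly by four linear inequalities. Third, $\conv(\Zc_h)$ is a constrained zonotope with $O(2^{n_b}(n_g+1))$ generators, by the disjunctive formulation of Balas \cite{balas}.

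\subsection{Convex Descriptions}

\begin{definition}\label{def:size}
A nonempty convex set $\Cc\subseteq\R^m$ has \emph{degree at most $\Delta$} if some polynomial of degree at most $\Delta$ vanishes on its relative boundary but not on all of $\aff(\Cc)$. A \emph{description} of a set $\Sc$ is an expression
\[
\Sc=L_1(\Cc_1)\cup\dots\cup L_J(\Cc_J),
\]
where each $L_j$ is affine and each $\Cc_j\subseteq\R^{m_j}$ is convex of degree at most $\Delta_j$. Its \emph{size} is
\[
s=\sum_{j=1}^J\bigl(1+\max\{m_j,\Delta_j\}\bigr).
\]
\end{definition}

All coefficients may be arbitrary real numbers, and the number of monomials is not counted. An affine image of $\Sc$ has a description of the same size.

\begin{example}\label{ex:size}
Let a convex set $\Cc$ be cut out of an affine subspace by a Boolean combination of polynomial inequalities whose degrees sum to $\Delta$. The individual inequalities need not be convex. Multiply those polynomials that are not identically zero on $\aff(\Cc)$. Where the product is nonzero, membership in $\Cc$ is locally constant on $\aff(\Cc)$. Hence $\Cc$ has degree at most $\Delta$. This gives the following sizes.
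\begin{itemize}
\item A hybrid zonotope has size at most $2^{n_b}(2n_g+1)$. Its relaxation has size at most $2(n_g+n_b)+1$.
\item An affine image of an affine slice of the $r\times r$ positive semidefinite cone has size at most $1+r(r+1)/2$, since this cone is defined by the signs of the coefficients of the characteristic polynomial.
\item In the same way, a hyperbolicity cone of degree $r$ in $\R^m$ gives size at most $1+\max\{m,r(r+1)/2\}$.
\item Partitioning the initial set adds the sizes of the pieces.
\end{itemize}
\end{example}

Every description can be replaced by a single cone.

\begin{lemma}\label{lem:cone}
Let $\Sc$ have a description of size $s$. Then there are a closed convex cone $\Kc$ of degree at most $s$, in a space of dimension at most $s$, a linear functional $\tau$, and a linear map $\Lambda$ such that:
\begin{enumerate}
\item[(a)] every point of $\Sc$ equals $\Lambda z$ for some $z\in\Kc$ with $\tau(z)=1$;
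\item[(b)] if $\alpha^\top x+\alpha_0\ge0$ on $\Sc$, then $\alpha^\top\Lambda z+\alpha_0\tau(z)\ge0$ on $\Kc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Kc_j$ be the closure of $\{(t,ty)\mid t>0,\ y\in\Cc_j\}$, and let $P_j$ be the polynomial for $\Cc_j$ in Definition~\ref{def:size}. A relative boundary point $(t,w)$ of $\Kc_j$ has either $t=0$ or $w/t$ on the relative boundary of $\Cc_j$. So the polynomial $t^{\Delta_j+1}P_j(w/t)$ vanishes on the relative boundary of $\Kc_j$. It does not vanish on the whole span of $\Kc_j$.

Put $\Kc=\Kc_1\times\dots\times\Kc_J$. The product of these polynomials shows that $\Kc$ has degree at most $s$. Write $L_j(y)=M_jy+c_j$ and define
\[
\tau(z)=\sum_jt_j,\qquad \Lambda z=\sum_j(M_jw_j+t_jc_j).
\]
For (a), take $z$ with one nonzero factor. For (b), each summand is nonnegative on $\Kc_j$ by homogeneity and continuity.
\end{proof}

The number of \emph{switches} of a set $I\subseteq\R$ is the supremum of all $A$ for which there are points $t_0<\dots<t_A$ lying alternately inside and outside $I$. The number of switches of an intersection is at most the sum of the two numbers.

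\begin{lemma}\label{lem:switch}
Let $\Kc$ be closed and convex of degree at most $s$, and let $W:\R\to\aff(\Kc)$ be a polynomial map of degree at most $D$. Then $W^{-1}(\Kc)$ has at most $sD$ switches.
\end{lemma}

\begin{proof}
Let $t_0<\dots<t_A$ alternate, and let $P$ be the polynomial for $\Kc$. Replace $W$ by $(1-\rho)W+\rho z^*$, where $z^*$ is in the relative interior of $\Kc$ and $\rho>0$ is small. The points $W(t_i)$ that were in $\Kc$ move to its relative interior, and the others remain outside. After a further small translation within $\aff(\Kc)$, we also have $P(W(t_0))\ne0$.

The new curve meets the relative boundary strictly between any two consecutive $t_i$. Thus $P\circ W$ is a nonzero polynomial of degree at most $sD$ with at least $A$ roots.
\end{proof}

\subsection{Problem Statement}

As in \cite{zx}, the closed loop is
\begin{equation}\label{eq:loop}
x(T+1)=f_{cl}(x(T)),\qquad f_{cl}(x)=A_dx+B_d\pi(x),
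\end{equation}
where $\pi$ is a ReLU network. Given an initial set $\mathcal{X}_0$, let $\Rc_T$ be the set of states reachable at time $T$, and put $\Rc_\infty=\bigcup_{T\ge0}\Rc_T$.

\begin{problem}[General hybrid zonotopes]\label{prob:1}
Can the convex hull of a hybrid zonotope always be described in size subexponential in $n_b$, when $n_g$ is polynomial in $n_b$?
\end{problem}

\begin{problem}[Reachable sets]\label{prob:2}
For a fixed system \eqref{eq:loop}, how large must a description of $\Sc$ be if $\Rc_T\subseteq\Sc\subseteq\conv(\Rc_T)+\varepsilon\Bc$?
\end{problem}

\section{Lower Bounds for Convex Relaxations}

\subsection{Quadratic Moments of a Grid}

Let $d,N\ge2$ be integers, let $G=\{0,\dots,N-1\}^d$, and put $\mu(k)=(k,kk^\top)\in\R^d\times\mathbb{S}^d$. For $a\in\R^d$ and $b\in\R$, define the affine function
\[
g_{a,b}(v,V)=a^\top Va-(2b+1)a^\top v+b(b+1).
\]
It satisfies
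\begin{equation}\label{eq:split}
g_{a,b}(\mu(k))=(a^\top k-b)(a^\top k-b-1).
\end{equation}
If $a$ and $b$ are integral, then $g_{a,b}\ge0$ on $\conv(\mu(\Z^d))$. The next theorem shows that every small description violates one of these inequalities by a constant.

\begin{theorem}\label{thm:grid}
Let $\Sc\supseteq\mu(G)$ have a description of size $s$, where
\begin{equation}\label{eq:hyp}
2^{103}d^{26}s^7\le N^{d-10}.
\end{equation}
Put $R=2^{15}d^5N^2s$. Then $R\le N^{d/5}$, and there are $a\in\Z^d$ and $b\in\Z$ with $\|a\|_1\le R$ and $|b|\le R$ such that $g_{a,b}<-1/8$ at some point of $\Sc$.
\end{theorem}

\begin{proof}
Set
\begin{gather*}
Y=dN,\qquad H=2^{15}d^3Ys,\\
D=35dY,\qquad \eta=2^{-8}H^{-2}Y^{-3}.
\end{gather*}
Then $R=HY$, and \eqref{eq:hyp} is equivalent to
\begin{equation}\label{eq:hyp2}
2^{28}d\,s^2R^5\le N^d.
\end{equation}
In particular, $R\le N^{d/5}$ and $H\le N^{d-1}$.

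\smallskip\noindent\emph{Step 1: Normalization.}
Take $\Kc,\tau,\Lambda$ from Lemma~\ref{lem:cone}. For each $k\in G$, choose $z_k\in\Kc$ with $\tau(z_k)=1$ and $\Lambda z_k=\mu(k)$. The polytope $\conv\{z_k\}$ has dimension $m\le s-1$. By John's theorem \cite{john}, in suitable affine coordinates it contains the Euclidean unit ball and is contained in the concentric ball of radius $m$.

Extend these coordinates linearly to the span of the $z_k$, with $\tau$ as an additional first coordinate. This identifies the span with $\R\times\R^m$, and
\[
\|z_k\|_2^2\le1+m^2\le s^2.
\]
Let $\Kc_0\subseteq\Kc$ be the convex cone generated by the $z_k$. It contains all $(t,w)$ with $\|w\|_2\le t$. Hence it contains the Euclidean ball of radius $1/2$ around $e_0=(1,0)$.

\smallskip\noindent\emph{Step 2: Slab averages.}
Let $\psi$ equal $2H$ on $[\frac1{4H},\frac3{4H}]$ and $0$ elsewhere, so that $\int\psi=1$ and $\int\psi^2=2H$. Choose $(\theta,\beta)$ uniformly in $[0,1)^d\times[-1,Y-1)$. Define
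\[
y_k=\theta^\top k-\beta,\qquad
Z(\theta,\beta)=N^{-d}\sum_{k\in G}\psi(y_k)z_k\in\Kc_0.
\]
Note that $-(Y-1)\le y_k\le Y$. As $\beta$ varies, $y_k$ covers the support of $\psi$. Therefore $\E\,\tau(Z)=1/Y$.

To bound the second moment, let $\varphi(y)=\int\psi(u+y)\psi(u)\,du$. Then $\varphi\ge0$, $\int\varphi=1$, $\varphi(0)=2H$, and
\[
\E\,\tau(Z)^2=\frac{1}{YN^{2d}}\sum_{k,k'}\E\,\varphi\bigl(\theta^\top(k-k')\bigr).
\]
For $k\ne k'$, the density of $\theta^\top(k-k')$ is at most $1/\|k-k'\|_\infty$, so the corresponding term is at most this number. For $j\ge1$, the fraction of pairs with $\|k-k'\|_\infty\le j$ is at most $(3j/N)^2$, because $d\ge2$. Using $1/i=\sum_{j\ge i}1/(j(j+1))$, we get
\[
\frac1{N^{2d}}\sum_{k\ne k'}\frac1{\|k-k'\|_\infty}
\le\sum_{j=1}^{N-1}\frac{9}{N^2}+\frac1N\le\frac{10}N.
\]
The diagonal terms add $2HN^{-d}\le2/N$. Hence $\E\,\tau(Z)^2\le12/(NY)$. The Paley--Zygmund inequality $\Pr[X\ge\frac12\E X]\ge(\E X)^2/(4\E X^2)$, valid for $X\ge0$, gives
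\begin{equation}\label{eq:mass}
\Pr\Bigl[\tau(Z)\ge\frac1{2Y}\Bigr]\ge\frac1{48d}.
\end{equation}

\smallskip\noindent\emph{Step 3: Polynomial approximation.}
Let $\hat\psi(\xi)=\int\psi(y)e^{-2\pi i\xi y}dy$, so that $|\hat\psi|\le1$. Put
\[
\psi^\circ(y)=\int_{-d}^{d}\hat\psi(\xi)e^{2\pi i\xi y}d\xi,
\]
and define $Z^\circ$ like $Z$, with $\psi^\circ$ in place of $\psi$. Let
\[
F(\alpha)=N^{-d}\sum_{k\in G}e^{2\pi i\alpha^\top k}z_k .
\]
For fixed $\theta$, Plancherel's theorem gives
\[
\int_\R\|Z-Z^\circ\|_2^2\,d\beta
=\int_{|\xi|>d}|\hat\psi(\xi)|^2\|F(\xi\theta)\|_2^2\,d\xi .
\]
The function $F$ is $\Z^d$-periodic. By Parseval's identity, its mean square over a unit cube is at most $s^2N^{-d}$. For $|\xi|>d$, cover $\xi[0,1]^d$ by $\lceil|\xi|\rceil^d$ unit cubes. This yields
\[
\E_\theta\|F(\xi\theta)\|_2^2\le\Bigl(1+\frac1d\Bigr)^d\frac{s^2}{N^d}\le\frac{3s^2}{N^d}.
\]
Since $\int|\hat\psi|^2=2H$, we obtain $\E\|Z-Z^\circ\|_2^2\le6Hs^2/(YN^d)$. By Markov's inequality and \eqref{eq:hyp2},
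\begin{equation}\label{eq:high}
\Pr\Bigl[\|Z-Z^\circ\|_2>\frac\eta2\Bigr]
\le\frac{24\cdot2^{16}s^2R^5}{N^d}\le\frac1{96d}.
\end{equation}

In the integral defining $\psi^\circ$, replace the exponential by its Taylor polynomial of degree $D-1$. The result is a real polynomial $\tilde\psi$. For $|y|\le Y$,
\[
|\psi^\circ(y)-\tilde\psi(y)|\le2d\,\frac{(2\pi dY)^D}{D!}\le2d\cdot2^{-D},
\]
because $D!\ge(D/e)^D$ and $2\pi e/35<1/2$. Define $\tilde Z$ like $Z$, with $\tilde\psi$ in place of $\psi$. It is a polynomial map in $(\theta,\beta)$ of degree at most $D$. Since $dsY\le R$,
\[
\frac{4ds}{\eta}=2^{10}dsYR^2\le2^{10}R^3\le2^{10}N^d\le2^{10+Y}\le2^D.
\]
Thus, throughout the parameter box,
\begin{equation}\label{eq:low}
\|Z^\circ-\tilde Z\|_2\le2ds\cdot2^{-D}\le\eta/2 .
\end{equation}

\smallskip\noindent\emph{Step 4: Many real parameters give a violation.}
Write the affine function $g_{H\theta,H\beta}+1/8$ as $\alpha^\top x+\alpha_0$, and let $\ell_{\theta,\beta}(z)=\alpha^\top\Lambda z+\alpha_0\tau(z)$. The coefficients of $\ell_{\theta,\beta}$ are polynomials of degree at most $2$ in $(\theta,\beta)$. By \eqref{eq:split},
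\[
\ell_{\theta,\beta}(z_k)=Hy_k(Hy_k-1)+\tfrac18 .
\]
This value is at most $R^2+1/8$ for every $k$. It is at most $-1/16$ when $\psi(y_k)\ne0$. Define
\begin{gather*}
W=\tilde Z+2\eta e_0,\\
U=\{(\theta,\beta)\mid W(\theta,\beta)\in\Kc,\ \ell_{\theta,\beta}(W(\theta,\beta))<0\}.
\end{gather*}

Suppose that $\tau(Z)\ge1/(2Y)$ and $\|Z-\tilde Z\|_2\le\eta$. By Step~1, $W-Z\in\Kc_0$, and so $W\in\Kc_0$. Moreover $\tau(W-Z)\le3\eta$. Therefore
\begin{align*}
\ell_{\theta,\beta}(W)&\le-\frac{\tau(Z)}{16}+3\eta\Bigl(R^2+\frac18\Bigr)\\
&\le-\frac1{32Y}+\frac1{64Y}<0.
\end{align*}
Combining \eqref{eq:mass}, \eqref{eq:high} and \eqref{eq:low}, we conclude that
\begin{equation}\label{eq:U}
\Pr[(\theta,\beta)\in U]\ge\frac1{96d}.
\end{equation}

\smallskip\noindent\emph{Step 5: Rounding.}
Restrict $U$ to any axis-parallel line. By Lemma~\ref{lem:switch}, the condition $W\in\Kc$ has at most $sD$ switches. The other condition is the negativity of a polynomial of degree at most $D+2$, so it has at most $2(D+2)$ switches. Hence $U$ has at most $4sD$ switches on the line. In particular, membership in $U$ is nonconstant on at most $4sD$ of the intervals $[j/H,(j+1)/H)$.

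Round the $d+1$ coordinates of $(\theta,\beta)$ down to multiples of $1/H$, one at a time. Conditionally on the other coordinates, the coordinate being rounded is uniform on a union of at least $H$ such intervals. Each rounding therefore changes membership in $U$ with probability at most $4sD/H$. The total probability of a change is at most
\[
\frac{4(d+1)sD}{H}\le\frac{280}{2^{15}d}<\frac1{96d}.
\]
By \eqref{eq:U}, some rounded point $(\theta,\beta)$ lies in $U$. Then $a=H\theta$ and $b=H\beta$ are integral, with $\|a\|_1\le R$ and $|b|\le R$. The functional $\ell_{\theta,\beta}$ is negative at the point $W(\theta,\beta)\in\Kc$. By Lemma~\ref{lem:cone}(b), the inequality $g_{a,b}+1/8\ge0$ fails somewhere on $\Sc$.
\end{proof}

\subsection{General Hybrid Zonotopes}

Let $\Zc_d=\mu(\{0,1\}^d)$. Linearizing the products $k_ik_j$ represents $\Zc_d$ as a hybrid zonotope with $n_b=d$ and $n_g=O(d^2)$. Its convex hull is the correlation polytope.

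\begin{corollary}\label{cor:general}
Let $\Sc\supseteq\Zc_d$ have a description of size $s\le2^{d/7-17}d^{-4}$. Then some point of $\Sc$ is at distance more than $2^{-39}d^{-10}s^{-2}$ from $\conv(\Zc_d)$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:hyp} holds with $N=2$, and $R=2^{17}d^5s$. The function $g_{a,b}$ from Theorem~\ref{thm:grid} is nonnegative on $\conv(\Zc_d)$. Its Lipschitz constant is at most $\|a\|_1^2+(2|b|+1)\|a\|_1\le4R^2$. A point with $g_{a,b}<-1/8$ is therefore at distance more than $1/(32R^2)$.
\end{proof}

This answers Problem~\ref{prob:1} negatively. Together with the formulation of Balas, it shows that the worst-case size of the tightest convex relaxation is $2^{\Theta(n_b)}$ when $n_g=O(n_b^2)$.

\section{Reachability Analysis and Safety Verification}

For Problem~\ref{prob:2}, we use Theorem~\ref{thm:grid} with $d$ fixed and $N$ exponential in the horizon.

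\subsection{A Feedback System with One Neuron}

Fix $d=11$, and enumerate the $q=66$ pairs $(i,j)$ with $0\le j<i\le d$. The state is
\[
x=(w,\sigma,p,c_1,c_2)\in\R^q\times\R^q\times\R^d\times\R\times\R,
\]
so $n=145$. The controller is $u=\pi(x)=\max\{0,w_1\}$. The linear plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
16\,w^+&=(w_2,\dots,w_q,\ 4u-2w_1-c_1),\\
16\,\sigma^+&=(\sigma_2,\dots,\sigma_q,\ 4\sigma_1+8u-4w_1-c_1),\\
16\,p^+&=p,\qquad 16\,c_1^+=c_1,\qquad 256\,c_2^+=c_2 .
\end{aligned}
\end{equation}
With the convention $p_0=0$, the initial set is the zonotope
\begin{multline}\label{eq:init}
\mathcal{X}_0=\{x\mid p\in[0,1]^d,\ w_{(i,j)}=p_i-p_j,\\ \sigma=0,\ c_1=c_2=1\}.
\end{multline}
From now on, all reachable sets refer to \eqref{eq:plant}--\eqref{eq:init}.

Since $2u-w_1=|w_1|$, the map $f_{cl}$ has Lipschitz constant at most $9/16$. It fixes the origin, so the loop is globally exponentially stable and $\Rc_\infty\subseteq\Bc$. On $\Bc$, the neuron is encoded by
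\[
0\le u\le\delta,\qquad w_1\le u\le w_1+1-\delta,\qquad \delta\in\{0,1\}.
\]
Thus, for $T\ge1$, the set $\Rc_T$ is exactly a hybrid zonotope with $T$ binary and $O(T)$ continuous generators.

\begin{lemma}\label{lem:embed}
Let $T\ge132$, $t=\lfloor T/66\rfloor$ and $N=2^{t-1}$. There is a linear map $\Phi_T$, with Lipschitz constant at most $16^TN$, such that
\[
\mu(G)\subseteq\Phi_T(\Rc_T)\subseteq\conv(\mu(\Z^d)).
\]
\end{lemma}

\begin{proof}
The map $f_{cl}$ is positively homogeneous, so we may work with the rescaled state $16^Tx(T)$. In this state, $p$ is constant and $c_1=1$. Each step moves the first pair $(w_1,\sigma_1)$ to the end of the queue and updates it. If superscripts count the updates of one pair, then
\begin{align*}
w^{(r+1)}&=2|w^{(r)}|-1,\\
\sigma^{(r+1)}&=4\sigma^{(r)}+4|w^{(r)}|-1.
\end{align*}
An update multiplies $\sigma+w^2$ by $4$. Hence
\begin{equation}\label{eq:square}
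\sigma^{(t)}+(w^{(t)})^2=4(Nw^{(0)})^2.
\end{equation}
By induction, $w^{(r)}\in[-1,1]$, and for $r\ge1$ the number $w^{(r)}$ equals $\pm2^rw^{(0)}$ plus an odd integer.

This has two consequences. If $Nw^{(0)}$ is an integer, then $w^{(t)}=\pm1$. If it is not, then $w^{(r)}\ne0$ for all $r<t$, so $\sigma^{(t)}$ is affine in $Nw^{(0)}$ between consecutive integers. By \eqref{eq:square} and continuity,
\[
(\sigma^{(t)}+c_1)/4=\operatorname{sq}(Nw^{(0)}),
\]
where $\operatorname{sq}$ is the piecewise linear interpolant of the square function at the integers.

At time $T$, each pair has been updated $t$ or $t+1$ times. In the second case, $\sigma^{(t)}=(\sigma^{(t+1)}-2w^{(t+1)}-c_1)/4$. Put $v=Np$ and $v_0=0$. In both cases, $Q_{ij}=\operatorname{sq}(v_i-v_j)$ is a linear function of the rescaled state with Lipschitz constant at most $1/2$. Here $Q_{ji}=Q_{ij}$ and $Q_{ii}=0$. Define
\[
\Phi_T(x)=(v,V),\qquad V_{ij}=(Q_{i0}+Q_{j0}-Q_{ij})/2 .
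\]
The Lipschitz bound follows. If $v$ is integral, then $V=vv^\top$, which proves the first inclusion.

For general $v$, let $\omega$ be uniform on $[0,1)$ and put $k_i=\lfloor v_i+\omega\rfloor$. Then $k_0=0$ and $\E k_i=v_i$. Each difference $k_i-k_j$ takes only the values $\lfloor v_i-v_j\rfloor$ and $\lceil v_i-v_j\rceil$. Hence $\E(k_i-k_j)^2=Q_{ij}$, and so $(v,V)=\E\,\mu(k)$. This proves the second inclusion.
\end{proof}

\subsection{Convex Hulls of Reachable Sets}

Keep the notation of Lemma~\ref{lem:embed}. Let $\Gamma_T$ be the set of integer vectors $(a,b)$ with all entries in $[-N^3,N^3)$. For $(a,b)\in\Gamma_T$, the function $g_{a,b}\circ\Phi_T$ is nonnegative on $\conv(\Rc_T)$. Its Lipschitz constant is at most
\begin{equation}\label{eq:lip}
(121+33)N^6\cdot16^TN\le2^{5T}.
\end{equation}

\begin{lemma}\label{lem:violate}
Let $T\ge132$, and let $\Phi$ be an affine map that agrees with $\Phi_T$ on $\Rc_T$. Let $\Sc\supseteq\Rc_T$ have a description of size $s<2^{T/462-28}$. Then $g_{a,b}(\Phi(x))<-1/8$ for some $x\in\Sc$ and $(a,b)\in\Gamma_T$.
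\end{lemma}

\begin{proof}
The set $\Phi(\Sc)$ contains $\mu(G)$ and has a description of size $s$. Since $11^{26}<2^{90}$,
\[
2^{103}\,11^{26}s^7<2^{T/66-3}\le N .
\]
Theorem~\ref{thm:grid} applies with $d=11$, and $R\le N^{11/5}<N^3$.
\end{proof}

\begin{theorem}\label{thm:reach}
For the system \eqref{eq:plant}--\eqref{eq:init} and every $T\ge1$, each description of a set $\Sc$ with
\begin{equation}\label{eq:sandwich}
\Rc_T\subseteq\Sc\subseteq\conv(\Rc_T)+2^{-6T}\Bc
\end{equation}
has size at least $2^{T/462-28}$. Conversely, $\conv(\Rc_T)$ is a constrained zonotope with $O(T2^T)$ generators.
\end{theorem}

\begin{proof}
For $T<132$ the lower bound is less than $1$. For $T\ge132$, \eqref{eq:lip} and \eqref{eq:sandwich} give $g_{a,b}\circ\Phi_T\ge-2^{-T}>-1/8$ on $\Sc$ for all $(a,b)\in\Gamma_T$. Lemma~\ref{lem:violate} gives the lower bound. The upper bound is the formulation of Balas applied to the exact hybrid zonotope.
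\end{proof}

In fixed dimension, the hull of a subset of $\Bc$ is approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-n})$ vertices. An exponential lower bound therefore requires an exponentially small tolerance. The next theorem concerns a single set and holds at every tolerance.

\begin{theorem}\label{thm:tube}
For the system \eqref{eq:plant}--\eqref{eq:init} and every $\varepsilon\in(0,1/2]$, each description of a set $\Sc$ with
\[
\Rc_\infty\subseteq\Sc\subseteq\conv(\Rc_\infty)+\varepsilon\Bc
\]
has size at least $2^{-29}\varepsilon^{-1/6468}$. On the other hand, some hybrid zonotope with $O(\log^2(1/\varepsilon))$ generators lies between $\Rc_\infty$ and $\Rc_\infty+\varepsilon\Bc$.
\end{theorem}

\begin{proof}
Let $T=\lfloor\log_2(1/\varepsilon)/14\rfloor$. It suffices to prove the lower bound $2^{T/462-28}$, and we may assume $T\ge132$. Define the affine function
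\[
\kappa(x)=2^{13T+1}\bigl(c_2-2\cdot16^{-T}c_1+256^{-T}\bigr).
\]
On $\Rc_{T'}$ the bracket equals $(16^{-T'}-16^{-T})^2$. Hence $\kappa=0$ on $\Rc_T$, and $\kappa\ge2^{5T}$ on $\Rc_{T'}$ for $T'\ne T$.

Put $\Phi(x)=\Phi_T(x)+(0,\kappa(x)I)$. For $(a,b)\in\Gamma_T$,
\[
g_{a,b}\circ\Phi=g_{a,b}\circ\Phi_T+\|a\|_2^2\,\kappa .
\]
We claim that this function is nonnegative on $\Rc_\infty$. This is clear on $\Rc_T$. If $a=0$, the function is the constant $b(b+1)\ge0$. Otherwise $\|a\|_2^2\ge1$, and $g_{a,b}\circ\Phi_T\ge b(b+1)-2^{5T}$ on $\Bc$ by \eqref{eq:lip}. This proves the claim.

The Lipschitz constant of $g_{a,b}\circ\Phi$ is at most
\[
2^{5T}+11N^6\cdot2^{13T+2}\le2^{14T-3}.
\]
Since $\varepsilon\le2^{-14T}$, we have $g_{a,b}\circ\Phi\ge-1/8$ on $\Sc$. Lemma~\ref{lem:violate} gives the lower bound.

For the last statement, choose $T_0=O(\log(1/\varepsilon))$ with $(9/16)^{T_0}\le\varepsilon/2$. Take the union of $\Rc_0,\dots,\Rc_{T_0}$ and $(\varepsilon/2)\Bc$. One binary selector for each of these sets gives a hybrid zonotope with $O(T_0^2)$ generators.
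\end{proof}

\subsection{Safety Verification}

The lower bound persists when the over-approximation only has to avoid an unsafe set that has a small hybrid zonotope representation.

\begin{proposition}\label{prop:safe}
For the system \eqref{eq:plant}--\eqref{eq:init} and every $T\ge132$, there is a hybrid zonotope $\mathcal{O}_T\subseteq\Bc$ with $O(T^2)$ generators such that:
\begin{enumerate}
\item[(a)] $\conv(\Rc_T)$ is disjoint from $\mathcal{O}_T$;
\item[(b)] every description of a set $\Sc$ with $\Rc_T\subseteq\Sc\subseteq\Bc\setminus\mathcal{O}_T$ has size at least $2^{T/462-28}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal{O}_T$ consist of the points $x\in\Bc$ with $g_{a,b}(\Phi_T(x))\le-1/8$ for some $(a,b)\in\Gamma_T$. Parts (a) and (b) follow from Lemmas~\ref{lem:embed} and~\ref{lem:violate}.

Encode $(a,b)$ by $O(T)$ bits. Then $g_{a,b}(\Phi_T(x))$ is a linear combination of $O(T^2)$ products, each with at most two bits and at most one coordinate of $x$. Linearizing these products gives the hybrid zonotope.
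\end{proof}

\section{Limits of Complexity Reduction}

The reduction method of \cite{zx} removes binary generators by relaxing them. The next result limits any method of removing them, including methods that rebuild the representation.

\begin{corollary}\label{cor:reduce}
For the system \eqref{eq:plant}--\eqref{eq:init} and $T\ge1$, let $\Zc_h$ be a hybrid zonotope with $n_g$ continuous and $n_b$ binary generators.
\begin{enumerate}
\item[(a)] If $\Zc_h$ satisfies \eqref{eq:sandwich}, then
\[
n_b+\log_2(2n_g+1)\ge T/462-28 .
\]
\item[(b)] If the relaxation of $\Zc_h$ satisfies \eqref{eq:sandwich}, then
\[
2(n_g+n_b)+1\ge2^{T/462-28}.
\]
This applies to every sharp representation of $\Rc_T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:reach} with Example~\ref{ex:size}.
\end{proof}

Thus $\Rc_T$ has an exact representation with $O(T)$ generators, while every sharp representation has $2^{\Omega(T)}$ generators. If $n_g=2^{o(T)}$, then $\Omega(T)$ binary generators are needed even to satisfy \eqref{eq:sandwich}.

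\begin{remark}
These are worst-case asymptotic statements. The constants are not optimized and give no information at practical horizons. The bounds concern descriptions of whole sets in the sense of Definition~\ref{def:size}. They do not bound the time needed to check one given half-space, and they do not cover nonlinear output maps or transcendental constraints.
\end{remark}

\section{Conclusion}

We showed that the exponential cost of computing a description of the tightest convex relaxation of a hybrid zonotope is unavoidable in the worst case, for all convex formulations with polynomial constraints. The same cost occurs, as a function of the horizon, for one contracting feedback system with a single ReLU neuron. The best exponents remain undetermined here, as does the smallest state dimension in which such a bound holds.

\begin{thebibliography}{99}
\bibitem{everett} M. Everett, G. Habibi, C. Sun, and J. P. How, ``Reachability analysis of neural feedback loops,'' \emph{IEEE Access}, vol. 9, 2021.
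\bibitem{hu} H. Hu, M. Fazlyab, M. Morari, and G. J. Pappas, ``Reach-SDP: Reachability analysis of closed-loop systems with neural network controllers via semidefinite programming,'' \emph{IEEE CDC}, 2020.
\bibitem{bird} T. J. Bird, H. C. Pangborn, N. Jain, and J. P. Koeln, ``Hybrid zonotopes: A new set representation for reachability analysis of mixed logical dynamical systems,'' \emph{Automatica}, vol. 154, 2023.
\bibitem{zx} Y. Zhang and X. Xu, ``Reachability analysis and safety verification of neural feedback systems via hybrid zonotopes,'' \emph{ACC}, 2023, arXiv:2210.03244.
\bibitem{ortiz} J. Ortiz, A. Vellucci, J. Koeln, and J. Ruths, ``Hybrid zonotopes exactly represent ReLU neural networks,'' \emph{IEEE CDC}, 2023.
\bibitem{zzx} Y. Zhang, H. Zhang, and X. Xu, ``Backward reachability analysis of neural feedback systems using hybrid zonotopes,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023.
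\bibitem{glunt} J. J. Glunt, J. A. Robbins, D. Silvestre, and H. C. Pangborn, ``Sharp hybrid zonotopes: Set operations and the reformulation-linearization technique,'' arXiv:2503.17483, 2025.
\bibitem{lap} ``Verifying invariance of ReLU neural network control systems via constrained zonotopes,'' arXiv:2612.29361, 2026.
\bibitem{salman} H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang, ``A convex relaxation barrier to tight robustness verification of neural networks,'' arXiv:1902.08722, 2019.
\bibitem{multi} ``Expressiveness of multi-neuron convex relaxations in neural network certification,'' arXiv:2410.06816, 2024.
\bibitem{bcw} O. Bournez, J. Cohen, and A. Wurm, ``Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification,'' arXiv:2611.02840, 2026.
\bibitem{fmptw} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, ``Exponential lower bounds for polytopes in combinatorial optimization,'' \emph{J. ACM}, vol. 62, 2015.
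\bibitem{lrs} J. R. Lee, P. Raghavendra, and D. Steurer, ``Lower bounds on the size of semidefinite programming relaxations,'' \emph{STOC}, 2015.
\bibitem{bi} ``Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence,'' arXiv:2612.35578, 2026.
\bibitem{kl} P. K. Kothari and A. D. Lin, ``Exponential lower bounds on semidefinite programming relaxations for CSPs,'' arXiv:2612.02300, 2026.
\bibitem{frt} S. Fiorini, T. Rothvo{\ss}, and H. R. Tiwary, ``Extended formulations for polygons,'' \emph{Discrete Comput. Geom.}, vol. 48, 2012.
\bibitem{bdp} J. Bri\"et, D. Dadush, and S. Pokutta, ``On the existence of 0/1 polytopes with high semidefinite extension complexity,'' \emph{Math. Program.}, vol. 153, 2015.
\bibitem{gpt} J. Gouveia, P. A. Parrilo, and R. R. Thomas, ``Lifts of convex sets and cone factorizations,'' \emph{Math. Oper. Res.}, vol. 38, 2013.
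\bibitem{bl} S. Burer and A. N. Letchford, ``Unbounded convex sets for non-convex mixed-integer quadratic programming,'' \emph{Math. Program.}, vol. 143, 2014.
\bibitem{grig} D. Grigoriev, ``Complexity of Positivstellensatz proofs for the knapsack,'' \emph{Comput. Complexity}, vol. 10, 2001.
\bibitem{gsw} L. Guth, N. Solomon, and H. Wang, ``Incidence estimates for well spaced tubes,'' \emph{Geom. Funct. Anal.}, vol. 29, 2019.
\bibitem{dav} H. Davenport, ``On a principle of Lipschitz,'' \emph{J. London Math. Soc.}, vol. 26, 1951.
\bibitem{benor} M. Ben-Or, ``Lower bounds for algebraic computation trees,'' \emph{STOC}, 1983.
\bibitem{yar} D. Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol. 94, 2017.
\bibitem{balas} E. Balas, ``Disjunctive programming and a hierarchy of relaxations for discrete optimization problems,'' \emph{SIAM J. Algebraic Discrete Methods}, vol. 6, 1985.
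\bibitem{john} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant}, Interscience, 1948.
\end{thebibliography}

\end{document}
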